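# Near-Optimal Width of Reward-Oblivious Belief Trees for Fixed-Depth POMDP Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

Online planners for partially observable Markov decision processes (POMDPs) can shrink their search trees by merging similar sibling beliefs. When siblings span $d$ affine dimensions, the belief packing of AdaOPS keeps about $\epsilon^{-\min(d,2)}$ observation branches per level for accuracy $\epsilon$. We determine how far this can be reduced by trees that are built without consulting the rewards and are evaluated by Bellman backups. For fixed $d$, depth $D$ and discount, the worst-case number of leaves per action sequence is $\epsilon^{-2dD/(d+3)}$, up to logarithmic factors. The lower bound allows arbitrary tree shapes and correlated randomness. It holds at failure probability $1/(4D)$ and uses $O(\epsilon^{-d})$ actions. The upper bound assumes exact belief updates, depends polylogarithmically on the number of actions, and is attained by an unbiased merging rule based on optimal transport.

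## 1 Introduction

An agent in a POMDP acts on a belief, the posterior distribution of a hidden state. An online planner estimates the value of the current belief from a tree of future beliefs. With continuous observations, each action has infinitely many successors, of which the planner keeps finitely many. That number is raised to the power of the depth, so its dependence on the accuracy matters greatly.

Independent sampling keeps about $\epsilon^{-2}$ successors [2, 3]. AdaOPS, due to Wu et al. [1], also merges siblings within $L1$ distance $\delta=\Theta(\epsilon)$. If siblings span $d$ dimensions, this leaves about $\epsilon^{-D\min(d,2)}$ leaves per action sequence at depth $D$. The tree in their convergence analysis is fully expanded, so it depends on the dynamics but not on the rewards. We ask how small any such tree can be.

For fixed $d$, $D$ and discount, and polynomially many actions, we show that the best exponent per level is

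$$\frac{2d}{d+3}\qquad\text{in place of}\qquad\min(d,2).$$

For $d=1,2,3$, the exponents $1,2,2$ become $1/2,\,4/5,\,1$.

The main contribution is the lower bound. Errors deep in a tree are averaged over many nodes, so rare large errors need not affect the root. We therefore construct a random convex value function on which every choice of $K$ successors errs with probability at least $0.9$. It bends along a surface that is random at all scales. A maximization then prevents the errors of different nodes from cancelling.

For the upper bound, which uses exact beliefs, we group siblings by the sum of their position and their optimal-transport rank. We then sample within each group while preserving its mean.

## 2 Background

### 2.1 POMDPs

The *dynamics* of a POMDP consist of states $\mathcal S$, a finite action set $\mathcal A$, observations $\mathcal O$, a transition kernel $T$, an observation density $Z$, an initial belief $b_0$ and a discount $\gamma\in(0,1)$. Rewards satisfy $|R(s,a)|\le1$. We write $\mu f=\int f\,d\mu$ and $R(b,a)=\int R(s,a)\,b(ds)$.

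Let $\mu_{b,a}$ be the law of the posterior after action $a$ at belief $b$. The optimal values are

$$V_0(b)=\max_aR(b,a),\qquad V_k(b)=\max_a\{R(b,a)+\gamma\,\mu_{b,a}V_{k-1}\}.$$

Each $V_k$ is a supremum of linear functions $b\mapsto\int\alpha\,db$ with $|\alpha|\le L:=1/(1-\gamma)$.

**Definition 1** (sibling dimension). The dynamics have sibling dimension at most $d$ if, for every $b$ and $a$, the possible posteriors lie in an affine space of dimension $d$.

*Remark.* This holds if $|\mathcal S|\le d+1$. It also holds, on any state space, if $Z(o\mid s',a)=\sum_{j=0}^du_j(s',a)v_j(o,a)$.

### 2.2 Belief Trees

A *belief tree* of depth $D$ has a belief $b_u$ at each node $u$. For every action $a$, each node of depth less than $D$ has finitely many children $v$, with weights $p_v\ge0$ summing to one. The children may carry any beliefs on the states reachable from $b_u$ under $a$, including particle approximations and centroids. The root carries $b_0$. The tree is evaluated by

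$$\hat V(u)=\max_a\Big\{R(b_u,a)+\gamma\sum_{v\text{ child of }(u,a)}p_v\hat V(v)\Big\},\tag{1}$$

with an empty sum at depth $D$. Its *width* is the largest number of leaves under one action sequence.

**Definition 2** (reward-oblivious tree). A random belief tree is *reward-oblivious* if its law does not depend on $R$. It is *$(\epsilon,\eta)$-accurate* if, for each fixed $R$,
$$\Pr\big(|\hat V(\text{root})-V_D(b_0)|>\epsilon\big)\le\eta .$$

### 2.3 Belief Packing

AdaOPS samples $N$ observations and scans their posteriors. A posterior within distance $\delta$ of a retained one passes its weight to it. Otherwise it is retained. In sibling dimension $d$ this gives $O(\min(N,\delta^{-d}))$ branches. With bounded importance weights, [1] takes $\delta=\Theta(\epsilon)$ and $N=\tilde O(\epsilon^{-2})$.

*Remark.* No instance-independent choice of $(N,\delta)$ improves this exponent, even for exact beliefs, $D=1$ and $\eta=1/4$. Two equally likely posteriors at distance $\delta$ give error $\gamma\delta/2$ for a linear value, so $\delta=O(\epsilon)$. Two equally likely point masses force $N=\Omega(\epsilon^{-2})$. For posteriors uniform on a $d$-simplex, the $j$-th sample is retained with probability $1-O(j\delta^d)$. The expected number of branches is then $\Omega(\epsilon^{-\min(d,2)})$.

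### 2.4 Related Work

Sparse sampling [2] was extended to particle beliefs in [3]. Kong and Indelman [4] control the merging of observations through a Voronoi covering radius. For scenario trees in stochastic programming, [5] and [6] give upper and lower bounds for independent sampling. Our lower bound covers every reward-oblivious construction.

At a single node, merging is a quadrature problem. For Lipschitz functions and arbitrary laws, Hilbert-curve stratification has error $K^{-1/2-1/d}$ with $K$ points [7]. Novak and Petras [8] treat randomized quadrature of convex functions of one variable.

The closest results concern zonoids. For the functions $|x\cdot y|$, the optimal uniform error is $K^{-1/2-3/(2d)}$. The lower bound is due to Bourgain, Lindenstrauss and Milman [9], and the upper bound to Matoušek [10] and Siegel [11]. Our one-node exponent is the same, but neither direction follows from these results. Their lower bound lets the function depend on the realized points, whereas ours fixes it beforehand. Their upper bound covers two-piece functions and their mixtures, whereas ours covers each convex Lipschitz function.

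Several tools are borrowed. The lower bound uses Bakhvalov's bump functions [12], the parabolic scaling of curvelets [13], an overlap count in the style of Córdoba [14], and stable variables as in factorization theory [15]. The merging rule combines cellwise exact stochastic quadrature [16], balanced sampling [17], transport ranks [18] and Minty's parametrization [19].

## 3 Method

### 3.1 Hard Dynamics

The states are a sink and the pairs $(k,i)$, with layer $0\le k\le D$ and label $0\le i\le d$. The initial state is $(0,0)$. There is one action *go* and several *stop* actions. In a layer $k<D$, go moves to layer $k+1$ and draws a fresh uniform label. All other transitions lead to the sink.

Let $\Delta$ be the probability simplex on the labels and $\mu$ its uniform law. Observations lie in $\Delta$. Their density with respect to $\mu$ is $(d+1)o_i$ at label $i$, and $1$ at the sink. The sibling dimension is therefore at most $d$. After go in a layer $k<D$, the observation has law $\mu$, and by Bayes' rule the posterior on labels equals the observation.

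### 3.2 Merging Sibling Beliefs

Fix an integer $m\ge1$. At each action node, sample $N=m^{d+3}$ observations independently and compute their posteriors. By John's theorem, these have affine coordinates $x\in[0,1]^d$ such that $\|b-b'\|_1\le2\sqrt d\,|x-x'|$ on their affine hull. Apply Algorithm 1 to their empirical law. The atoms of the output become the children.

---
**Algorithm 1** MERGE$(\mu,m)$

**Input:** a finitely supported probability $\mu$ on $[0,1]^d$

1. Let $U$ be uniform on the grid $m^{-2}\{0,\dots,m^2-1\}^d$.
2. Couple $X\sim\mu$ with $U$ so as to maximize $\mathbb E\langle X,U\rangle$.
3. Split $[0,2)^d$ into half-open cubes $q$ of side $1/m$.
4. For each $q$ with $p_q=\Pr(X+U\in q)>0$, independently:
   - let $\mu_q$ be the law of $X$ given $X+U\in q$;
   - draw a probability $\nu_q$ with at most $d+1$ atoms, the same mean as $\mu_q$, and $\mathbb E\nu_q=\mu_q$.
5. **Return** $\nu=\sum_qp_q\nu_q$.

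---

Line 2 is a finite linear program. For Line 4, consider the probability vectors on the support of $\mu_q$ that have the same mean as $\mu_q$. They form a polytope with $d+1$ equality constraints, so each vertex has at most $d+1$ nonzero entries. Write $\mu_q$ as a convex combination of vertices and draw a vertex accordingly.

## 4 Theoretical Analysis

We state the results here and prove them in the appendix. Put $\beta=(d+3)/(2d)$. Unless stated otherwise, $c$, $C$ and implied constants depend only on $d$.

The first lemma concerns one node of the hard dynamics. Call a probability $\nu$ on $\Delta$ *$K$-coarse* if some $K$ points carry at least $1-c_0$ of its mass. The constant $c_0=c_0(d)\in(0,1)$ is fixed in the proof.

**Lemma 1.** Let $K\ge2$ and $s_K=c(K\log^dK)^{-\beta}$. There is a random function $f$, the maximum of at most $Cs_K^{-d}$ affine functions $\Delta\to[0,1]$, such that every $K$-coarse $\nu$ satisfies
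$$\Pr_f\big(|\nu f-\mu f|\ge s_K\big)\ge0.9 .$$

The law of $f$ does not depend on $\nu$. One reward function can therefore defeat most coarse nodes of a level at once.

**Theorem 1.** Fix $d,D\ge1$ and $\gamma\in(0,1)$. For all sufficiently small $\epsilon$, the dynamics of Section 3.1, with a suitable number $O(\epsilon^{-d})$ of actions, have the following property. Every reward-oblivious $(\epsilon,1/(4D))$-accurate belief tree has expected width at least
$$c\left(\frac{\epsilon^{-2d/(d+3)}}{\log^d(1/\epsilon)}\right)^{D}.$$
The constants in this theorem depend on $d$, $D$ and $\gamma$.

We next show that Algorithm 1 matches this exponent.

**Lemma 2.** For every input, Algorithm 1 returns at most $(d+1)(2m)^d$ atoms, and $\mathbb E\nu=\mu$. With $\rho=Cm^{-(d+3)/2}$, every convex 1-Lipschitz $f:\mathbb R^d\to\mathbb R$ satisfies
$$\mathbb E\exp\big(\pm(\nu f-\mu f)/\rho\big)\le e .$$

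The planning guarantee uses three assumptions:

1. The sibling dimension is at most $d$.
2. Beliefs and expected rewards are computed exactly.
3. Every action is expanded to depth $D$, with fresh randomness at each action node.

**Theorem 2.** Under these assumptions, for any $\epsilon,\eta\in(0,1)$ there is an $m$ for which the tree of Section 3.2 is reward-oblivious, is $(\epsilon,\eta)$-accurate, and has width at most $K^D$, where
$$K=C\left(\frac{\log(2|\mathcal A|/\eta)}{(1-\gamma)^2\epsilon}\right)^{2d/(d+3)} .$$

For fixed $d,D,\gamma$, with $\eta=1/(4D)$ and $|\mathcal A|=O(\epsilon^{-d})$, the two theorems agree up to powers of $\log(1/\epsilon)$.

## 5 Discussion

A better merging rule lowers the exponent of belief packing in every finite sibling dimension. In the setting of Theorem 1, no reward-oblivious choice of beliefs, weights, branching schedule or shared randomness lowers it further.

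The lower bound concerns value estimation by the backup (1). It does not cover pruning by reward-dependent bounds, which practical AdaOPS uses, or estimators that combine several trees with signed coefficients. We have not matched the logarithms, the dependence on $\gamma$, or the case of a bounded number of actions. Theorem 2 does not account for particle error, and its constant grows with $d$. We have not tested Algorithm 1 experimentally.

# Appendix

## A Lower Bound

### A.1 Proof of Lemma 1

Use the coordinates $x=d\cdot(o_1,\dots,o_d)$. Then $\Delta$ contains $[0,1]^d$, and $\mu$ has constant density. Put $n=d-1$ and $\sigma=\nu-\mu$. Let $w=2^{-\ell}$ and $h=w^2$, where $\ell\ge2$ is the least integer with $(2h)^{-d}\ge2K$. Thus $h\asymp K^{-1/d}$ and $\ell\asymp\log K$. When $d=1$, the variables $y,v$ below are absent and the surface in Step 4 is just the point $t_0$.

**Step 1: a test function.** Tile $[0,1]^d$ by boxes $B$ of side $w$. Tile the concentric half-size cube $\frac12B$ of each box by cells of side $h$. There are $(2h)^{-d}\ge2K$ cells. At least half of them contain none of the $K$ distinguished points of $\nu$ in their interior.

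Inside each such cell place a scaled copy of a fixed nonzero smooth bump with values in $[0,1]$. Let $g$ be the sum of these bumps, and $g_B$ its part in $B$. Then $\mu g\ge2c_0$ for a constant $c_0(d)>0$, which defines $c_0$. Coarseness gives $\nu g\le c_0$. Hence
$$|\sigma g|\ge c_0 .\tag{2}$$
Derivatives of $g$ of order $j$ are $O_j(h^{-j})$.

**Step 2: expansion in thin packets.** Use the convention $\hat u(\xi)=\int u(x)e^{-i\xi\cdot x}dx$. Define the real function $\kappa$ by
$$\hat\kappa(\tau)=(-i\operatorname{sgn}\tau)^n(1+\tau^2)^{-2}.$$
It is $C^2$. For $j=1,2$, the amplitude $\tau^j(1+\tau^2)^{-2}$ vanishes at zero. Two integrations by parts on each half-line therefore give
$$|\kappa|\le C,\qquad|\kappa'(t)|+|\kappa''(t)|\le C/(1+t^2).\tag{3}$$

Choose one of the $d$ axes and write $x=(y,z)$, with $z$ along that axis. Let $y_B$ be the $y$-coordinate of the centre of $B$. Boxes with the same $y_B$ form a *column*. Let $\chi_B$ be a scaled smooth cutoff, equal to one on $\frac12B$ and supported inside $B$. For $t\in\mathbb R$ and $v\in\mathbb R^n$, define
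$$\psi_{B,t,v}(x)=h\,\chi_B(x)\,\kappa\Big(\frac{z-t-v\cdot(y-y_B)}h\Big),$$
$$\mathcal R_Bu(t,v)=\int u\big(y,\,t+v\cdot(y-y_B)\big)\,dy,\qquad\mathcal L=(h\partial_z)^n(1-h^2\partial_z^2)^2,$$
$$X_B(t,v)=\sigma\psi_{B,t,v},\qquad Y_B(t,v)=\mathbf 1_{|v|_\infty\le1}\,\mathcal R_B(\mathcal Lg_B)(t,v).$$

The Fourier transform of $\mathcal R_Bu$ in $t$ is $e^{-i\tau v\cdot y_B}\hat u(-\tau v,\tau)$. The substitution $\xi=(-\tau v,\tau)$, with $|v|_\infty\le1$, has Jacobian $|\tau|^n$. It covers the cone where the $z$-frequency is largest in absolute value, and the $d$ such cones partition $\mathbb R^d$ up to a null set. The symbol of $\mathcal L$ times $\hat\kappa(h\tau)$ equals $|h\tau|^n$. Fourier inversion and $g_B=\chi_Bg_B$ thus give the pointwise identity
$$g_B=(2\pi)^{-n}h^{-d-1}\sum_{\rm axes}\iint Y_B(t,v)\,\psi_{B,t,v}\,dt\,dv .$$
Integrating against $\sigma$ and using (2),
$$\sum_{\rm axes}\sum_B\iint|X_BY_B|\,dt\,dv\ge ch^{d+1}.\tag{4}$$

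**Step 3: two bounds on $Y$.** Fix an axis and a column. The functions $\mathcal Lg_B$ are bounded and have disjoint supports. So for all $(t,v)$,
$$\sum_{B\in\text{column}}Y_B(t,v)^2\le(Cw^n)^2\le Ch^n .\tag{5}$$
Next, let $w\le r\le1$, and let $E$ be a set on which $t$ varies by $O(r^2)$ and $v$ by $O(r)$. We claim that
$$\sum_{B\in\text{column}}\iint_EY_B^2\,dt\,dv\le Ch^nw^nr^2 .\tag{6}$$

For smooth compactly supported $u$, Plancherel's theorem and the same substitution give
$$\iint_{|v|_\infty\le1}|\mathcal R_B\mathcal Lu|^2\le Ch^n\int|h\xi_z|^n(1+h^2\xi_z^2)^4|\hat u|^2d\xi\le Ch^n\sum_{j\le n+4}\|(h\partial_z)^ju\|_2^2 .$$
Over the column, the planes indexed by $E$ lie in a slab of vertical thickness $O(r^2+rw)=O(r^2)$. Multiply $g_B$ by a smooth cutoff at vertical scale $r^2$ that equals one near this slab. This leaves $Y_B$ unchanged on $E$, because $\mathcal L$ is a differential operator. Since $r^2\ge h$, each product $u$ has $|(h\partial_z)^ju|\le C$ for $j\le n+4$. The supports of the products have total volume $O(w^nr^2)$, which proves (6).

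**Step 4: a random surface.** Let $I$ range over the closed dyadic cubes of $[0,1]^n$ with side $r_I\in\{2^{-1},\dots,2^{-\ell-1}\}$ and centre $y_I$. Let $\chi_I$ be a scaled smooth cutoff, equal to one on $I$ and supported in the concentric double $2I$. Put
$$\phi(y)=t_0+v_0\cdot y+\frac1\ell\sum_I\chi_I(y)\big(r_I^2a_I+r_I\,b_I\cdot(y-y_I)\big).$$
All coefficients are independent. Each $(a_I,b_I)$ is uniform on $[-1,1]^d$, and $(t_0,v_0)$ is uniform on a rectangle depending only on $d$. Each scale contributes $O(1)$ to the $C^2$ norm of the sum, so $|\nabla\phi|+\|\nabla^2\phi\|\le C$.

Write $j_B=(\phi(y_B),\nabla\phi(y_B))$. Given the other coefficients, $(t_0,v_0)\mapsto j_B$ is a volume-preserving affine map. Take the rectangle so large that its image always contains $[-d,d]\times[-1,1]^n$, which contains the support of $Y_B$. On this set, $j_B$ has a constant density $c_1(d)>0$.

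Let $\Lambda=\sum_BY_B(j_B)^2$. We show that, for every $B$,
$$\mathbb E[\Lambda\mid j_B]\le Ch^n\ell^{d+1}.\tag{7}$$
The column of $B$ contributes at most $Ch^n$, by (5). Consider another column, with centre $y'$ and $r=|y'-y_B|_\infty$. Choose $I\ni y'$ with $r/4<r_I\le r/2$. Then $y_B\notin2I$, so $j_B$ does not depend on $(a_I,b_I)$.

Condition on all the other coefficients. The pair $(\phi(y'),\nabla\phi(y'))$ is then uniform on a parallelepiped of volume $2^dr_I^{n+2}\ell^{-d}$, to which (6) applies. So this column contributes at most $Ch^n\ell^d(w/r)^n$ in conditional expectation. There are $O(k^{n-1})$ columns with $r=kw$. Summing over $k\le2^\ell$ proves (7).

Let $\Lambda_0$ be twice the bound in (7). By Markov's inequality, $\Pr(\Lambda\le\Lambda_0\mid j_B)\ge1/2$ for every $B$. With Cauchy–Schwarz this yields
$$\begin{aligned}
c_1\sum_B\iint|X_BY_B|&=\sum_B\mathbb E|X_B(j_B)Y_B(j_B)|\\
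&\le2\,\mathbb E\Big[\mathbf 1_{\Lambda\le\Lambda_0}\sum_B|X_B(j_B)Y_B(j_B)|\Big]\\
&\le2\sqrt{\Lambda_0}\;\mathbb E\Big(\sum_BX_B(j_B)^2\Big)^{1/2}.
\end{aligned}$$

Now choose the axis uniformly, take independent uniform signs $\varepsilon_B$, and put $G=\sum_B\varepsilon_B\psi_{B,j_B}$. The law of $G$ does not depend on $\nu$. Khintchine's inequality and (4) give
$$\mathbb E|\sigma G|\ge s_0:=ch^{(d+3)/2}\ell^{-(d+1)/2}.\tag{8}$$

**Step 5: convexity.** Put $q=(z-\phi(y))/h$ and $\mathbf n=(-\nabla\phi(y),1)$. Since $h=w^2$, on $B$ the argument of $\kappa$ in $\psi_{B,j_B}$ is $q+O(1)$. Also $\mathbf n_B=(-\nabla\phi(y_B),1)$ equals $\mathbf n+O(w)$ there. By (3), for every unit vector $\mathbf e$,
$$|\partial_{\mathbf e}^2G|\le C+\frac C{1+q^2}\Big(\frac{|\mathbf n_B\cdot\mathbf e|}w+\frac{(\mathbf n_B\cdot\mathbf e)^2}h\Big)\le C+\frac{C(\mathbf n\cdot\mathbf e)^2}{h(1+q^2)} .$$
Let $\Psi(t)=\int_0^t\arctan s\,ds$. Then
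$$\partial_{\mathbf e}^2\big(h\Psi(q)\big)\ge\frac{(\mathbf n\cdot\mathbf e)^2}{h(1+q^2)}-C .$$
So for suitable constants, the function $H=C_1h\Psi(q)+C_2|x|^2$ makes $H+\lambda G$ convex for all $|\lambda|\le1$. The values and gradients of $H$ and $G$ are bounded by $C$ on $\Delta$.

**Step 6: from expectation to probability.** Take $M=\lceil C/s_0\rceil$ independent copies $(G_k,H_k)$. Independently, take standard Cauchy variables $\theta_k$ and a uniform $\lambda\in[-1,1]$. Put
$$f_0=\frac{\sum_k(|\theta_k|H_k+\lambda\theta_kG_k)}{\sum_k|\theta_k|}.$$
This function is convex, with values and gradient bounded by $C$ on $\Delta$. For large enough constants, each of the following fails with probability at most $0.02$.

- $\sum_k|\sigma G_k|\ge Ms_0/2$. This follows from (8), $|\sigma G|\le C$ and Chebyshev's inequality.
- $|\sum_k\theta_k\sigma G_k|\ge0.02\sum_k|\sigma G_k|$. Given the $G_k$, the sum on the left is Cauchy with scale $\sum_k|\sigma G_k|$.
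- $|\sum_k|\theta_k|\sigma H_k+\lambda\sum_k\theta_k\sigma G_k|\ge0.02\,|\sum_k\theta_k\sigma G_k|$. This holds because $\lambda$ is uniform.
- $\sum_k|\theta_k|\le CM\log M$. Truncate each term at $100M$ and apply Markov's inequality.

Since $\log M=O(\ell)$, with probability at least $0.9$ we have
$$|\sigma f_0|\ge cs_0/\ell\ge s:=c(K\log^dK)^{-\beta}.$$
Replace $f_0$ by the maximum of its tangent planes on a net of mesh $cs$. This uses $O(s^{-d})$ planes and changes $f_0$ by at most $s/4$ on $\Delta$. A fixed positive affine rescaling puts all the planes in $[0,1]$ on $\Delta$, and gives $f$. ∎

### A.2 Proof of Theorem 1

Put $\omega=\frac12(c_0/2)^D$. Let $K$ be the largest integer with $\gamma^D\omega s_K/6>\epsilon$. For small $\epsilon$ we have $s_K\asymp\epsilon$ and $K\asymp\epsilon^{-1/\beta}/\log^d(1/\epsilon)$. Provide $\lceil Cs_K^{-d}\rceil$ stop actions.

First consider a deterministic tree of width less than $W=(c_0K/2)^D$. Look only at nodes reached by repeating go. For such a node $u$, let $\pi_u$ be the product of the weights on its path, and let $\nu_u$ be the weighted law of its go-children on $\Delta$.

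**Some level has many coarse nodes.** Call an edge *light* if its weight is below $1/K$. A node has at most $K$ other go-edges. So if $\nu_u$ is not $K$-coarse, its light edges have total weight above $c_0$.

Let $\omega_k$ be the total path weight of the depth-$k$ nodes with coarse $\nu_u$. Let $\lambda_k$ be that of the depth-$k$ nodes reached through light edges only. Then
$$\lambda_0=1,\qquad\lambda_{k+1}\ge c_0(\lambda_k-\omega_k).$$
If $\omega_k\le\omega$ for all $k<D$, induction gives $\lambda_D\ge(c_0/2)^D$. Each leaf counted by $\lambda_D$ has path weight below $K^{-D}$, so the width would be at least $W$. Hence $\omega_k>\omega$ for some $k<D$.

**Two reward functions expose that level.** Draw $f$ from Lemma 1.

- Under $R_1$, the stop actions in layer $k+1$ have the affine pieces of $f$ as their expected rewards. All other rewards are zero.
- Under $R_2$, the same holds, and in addition stopping in layer $k$ pays $\gamma\mu f$.

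Both problems have value $\gamma^{k+1}\mu f$. Put $\xi_u=\nu_uf-\mu f$. By (1), the root errors are
$$e_1=\gamma^{k+1}\sum_u\pi_u\xi_u,\qquad e_2=\gamma^{k+1}\sum_u\pi_u\max(\xi_u,0),$$
where the sums run over depth $k$. Therefore $2e_2-e_1=\gamma^{k+1}\sum_u\pi_u|\xi_u|$.

By Lemma 1 and Markov's inequality, with probability at least $0.8$ the nodes with $|\xi_u|\ge s_K$ have path weight at least $\omega_k/2$. In that case
$$\max(|e_1|,|e_2|)\ge\gamma^D\omega s_K/6>\epsilon .$$

**Averaging.** Choose $k\in\{0,\dots,D-1\}$ and one of the two variants uniformly, and draw $f$ independently. This law on rewards does not depend on the tree. Every tree of width below $W$ errs by more than $\epsilon$ with probability at least $0.4/D$.

A random tree of expected width below $W/4$ has width below $W$ with probability at least $3/4$. If it is reward-oblivious, Fubini's theorem gives a fixed reward on which it fails with probability at least $0.3/D>1/(4D)$. So an accurate tree has expected width at least $W/4$. ∎

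## B Upper Bound

### B.1 Proof of Lemma 2

The atom count and unbiasedness hold by construction. The algorithm does not see $f$, so by mollification we may assume that $f$ is smooth. Put $h=1/m$ and $S=X+U$.

**Step 1: geometry of the coupling.** Linear programming duality gives numbers $c_u$ such that $U\in\partial\phi(X)$ almost surely, where $\phi(x)=\max_u(\langle x,u\rangle-c_u)$. Let $\psi$ be the convex conjugate of $\phi+|\cdot|^2/2$.

We use the following facts from [20]. The function $\psi$ is differentiable. Both $J=\nabla\psi$ and $\mathrm{Id}-J$ are 1-Lipschitz. Finally, $J(x+u)=x$ whenever $u\in\partial\phi(x)$.

Thus $X=J(S)$ and $U=S-J(S)$. Confining $S$ to a cube of side $h^2$ confines $U$ to $O(1)$ grid points, so such a cube has probability $O(h^{2d})$. Each cell $q$ is a union of such cubes. Hence $p_q\le Ch^d$, and every nonnegative 2-Lipschitz function $F$ satisfies
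$$\mathbb E[F(S)\mathbf 1_{S\in q}]\le C\int_q(F(z)+h^2)\,dz .\tag{9}$$

**Step 2: an integrated curvature bound.** Put $G=\nabla f\circ J$ and
$$\Gamma(z,z')=\langle G(z)-G(z'),\,J(z)-J(z')\rangle\ge0 .$$
We claim that, for $|v|_\infty\le1$,
$$\int_{[0,2]^d}\Gamma(z+v,z)\,dz\le C|v|^2 .\tag{10}$$

Take a fixed smooth compactly supported $\chi\ge0$ equal to one on $[0,2]^d$. Set $u(z)=\psi(z+v)-\psi(z)$, and write $\mathsf DF(z)=F(z-v)-F(z)$. Using $\chi\nabla u=\nabla(\chi u)-u\nabla\chi$, a translation and an integration by parts give
$$\int\chi(z)\Gamma(z+v,z)\,dz=-\int(\operatorname{div}G)\,\mathsf D(\chi u)-\int\langle G,\mathsf D(u\nabla\chi)\rangle .$$

The map $J$ is 1-Lipschitz and sends some point of $[0,2]^d$ into $[0,1]^d$. So $|u|+|\nabla u|\le C|v|$ on the support of $\chi$. Both $\mathsf D$-terms are therefore $O(|v|^2)$, and they are supported in a fixed cube $\Omega$.

Almost everywhere, $\operatorname{div}G=\operatorname{tr}(\nabla^2f(J)\nabla^2\psi)\ge0$, because both matrices are positive semidefinite. Since $|G|\le1$, the divergence theorem gives $\int_\Omega\operatorname{div}G\le C$. This proves (10).

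**Step 3: concentration.** By (10), $h^{-d}\sum_q\int_q\int_q\Gamma\le Ch^2$. So there are points $z_q\in q$ with $\sum_q\int_q\Gamma(z,z_q)\,dz\le Ch^2$.

Let $f_q$ be $f$ minus its tangent plane at $J(z_q)$. For $z\in q$, convexity gives
$$0\le f_q(J(z))\le\Gamma(z,z_q)\le Ch .$$
Applying (9) to $f_q\circ J$ and summing yields $\sum_qp_q\,\mu_qf_q\le Ch^2$.

Since $\nu_q$ and $\mu_q$ have the same mean,
$$\nu f-\mu f=\sum_q\xi_q,\qquad\xi_q=p_q(\nu_qf_q-\mu_qf_q).$$
The $\xi_q$ are independent and centred, and $|\xi_q|\le Ch^{d+1}\le\rho$. Because $0\le\nu_qf_q\le Ch$,
$$\sum_q\mathbb E\xi_q^2\le Ch\sum_qp_q^2\,\mu_qf_q\le Ch^{d+3}\le\rho^2 .$$
Now apply $e^t\le1+t+t^2$, valid for $|t|\le1$, to each $\pm\xi_q/\rho$ and multiply the expectations. ∎

### B.2 Proof of Theorem 2

The construction never uses $R$. In the coordinates of Section 3.2, each $V_k$ extends to a convex $2\sqrt dL$-Lipschitz function on $\mathbb R^d$, through its representation as a supremum of linear functions.

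Put $\rho=CLm^{-(d+3)/2}$ with $C\ge1$ large enough. At an action node, let $\zeta=\nu V_k-\mu_{b,a}V_k$, where $k$ is the remaining depth at the children. This is a merging error plus the sampling error of $N=m^{d+3}$ independent variables in $[-L,L]$. Apply Lemma 2 conditionally on the sample, and then Hoeffding's lemma. This gives $\mathbb Ee^{\pm\zeta/\rho}\le e^2$, so $\mathbb Ee^{|\zeta|/\rho}\le2e^2$.

Let $e_u$ be the absolute value error at node $u$, and put $A=(2+\log(2|\mathcal A|))/(1-\gamma)$. We prove by backward induction that
$$\mathbb E[e^{e_u/\rho}\mid b_u]\le e^A .$$
Leaves have no error. At any other node, (1) gives
$$e_u\le\max_a\Big(|\zeta_a|+\gamma\sum_vp_ve_v\Big).$$
Condition on the children and their weights. Convexity of the exponential, concavity of $t^\gamma$ and the induction hypothesis bound the conditional expectation of $\exp(\gamma\sum_vp_ve_v/\rho)$ by $e^{\gamma A}$. Bounding the maximum by a sum over actions,
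$$\mathbb E[e^{e_u/\rho}\mid b_u]\le2|\mathcal A|e^2e^{\gamma A}=e^A .$$

By Markov's inequality, the root error exceeds $\rho(A+\log(1/\eta))$ with probability at most $\eta$. This quantity is at most $\epsilon$ for
$$m=\left\lceil\left(\frac{C\log(2|\mathcal A|/\eta)}{(1-\gamma)^2\epsilon}\right)^{2/(d+3)}\right\rceil .$$
Each action node has at most $(d+1)(2m)^d$ children, which gives the stated width. ∎
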